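# The Limits of Crowdsourced Curation Without an Exploration Bonus

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the front page model of Askalidis and Stoddard, the best of $n$ articles with uniformly distributed qualities ends up in one of $k$ slots with probability about $3.26\,k/n$. We determine how far this can be improved when every article first receives some initial votes and the score is *bonus-free*. Such a score puts articles above a fixed approval threshold first and, among them, rewards approval and never penalizes the number of votes. Net votes, Bayesian averages and the Wilson lower bound are examples.

For uniform qualities and one slot, the answer as $n\to\infty$ is $\ln 2$. The raw ratio of upvotes attains it with one initial vote per article, and no bonus-free score exceeds it with $o(n)$ initial votes per article. We find the exact limits of both discovery and average quality for every fixed $k$ and every continuous quality distribution with a power-law tail at 1. The impossibility results rest on a comparison theorem that holds instance by instance. Among scores that settle, with ties going to the article with more votes, a score that is kinder to articles with few votes produces a stochastically better final page.

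## 1. INTRODUCTION

A content aggregator shows its highest-scoring articles, and only the articles it shows collect votes. An article that is unlucky early may never be seen again. Askalidis and Stoddard [2] measured this effect. When good articles are plentiful, all the scores they consider lead to the same distribution of front pages. For uniform qualities, an article on the final page pleases about 81% of users, and the best article is there with probability about $k/((1-\ln 2)n)$.

Their Appendix A adds a "New" page, on which every article receives $c$ votes before the ranking begins. They argue that this helps but leaves the dynamics essentially unchanged. For the two scores they single out, discovery does remain of order at most $1/n$. For other scores, we show that one initial vote changes it to a constant. The choice of score then matters, and we can ask which score is best.

If a score may favor an article for having few votes, upper confidence bounds find the best article with high probability. Net votes, Bayesian averages and the Wilson lower bound do the opposite: of two well-liked articles with equal approval, they prefer the one with more votes. We find the exact limit of what scores of this second kind can achieve in the steady state.

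**Our Contributions** We first prove a comparison theorem (Theorem 1). Suppose that whenever a score $M$ prefers an article to one with more votes, so does $M'$. If both scores settle and ties go to the article with more votes, then $M'$ yields a stochastically better final page on every instance. It follows that the raw ratio of upvotes is the best bonus-free score, up to an explicit error term (Theorem 2).

We then compute what the ratio achieves (Theorems 3 and 4). For uniform qualities, fixed $k$ and $n\to\infty$, the results are as follows.

| | No initial votes [2] | Best bonus-free score, $1\le c=o(n)$ |
|---|---|---|
| Best article found, $k=1$ | $3.26/n$ | $\ln 2\approx 0.693$ |
| Best article found, general $k$ | $3.26\,k/n$ | $1-\int_0^1\left(\frac{(1-v)^2}{1+v^2}\right)^k dv$ |
| One minus average quality | $0.185$ | $\frac{2(k+1)}{3n}$ |

The last entry is $4/3$ times the value for an editor who knows all the qualities. The bounds cover scores tuned to $n$, and they also hold under the tie rule of [2]. Thus the first initial vote does all the work, and the next $o(n)$ add nothing in the limit.

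Finally, constant discovery probability depends on there being articles that almost everyone likes. If qualities are uniform on $[0,0.9]$, the approval threshold is below $0.9$, and $c$ and $k$ are fixed, the optimum is $\Theta(n^{-1/2})$ (Theorem 5).

## 2. RELATED WORK

Two lines of work are close to ours. The first studies greedy algorithms with many alternatives. For $k=c=1$, ranking by the raw ratio is the greedy bandit algorithm. Bayati et al. [4] bound its Bayesian regret over $T$ rounds by $T/n+n$, up to logarithmic factors, for Bernoulli rewards and priors such as the uniform one. Li, Fan and Hong [8] show that greedy selects the best alternative with probability bounded away from zero when it leads all others by a constant. They analyze the minimum of each running average, and Zhou, Li and Wang [10] use score minima for Bernoulli bandits. Our Lemma 1 is this known device for $k$ slots. In our setting the lead of the best article vanishes. We obtain exact constants and prove them optimal over a class of scores.

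The second line studies limited exploration. Banihashem et al. [3] bound the probability that agents who add or subtract a confidence term lock in on an inferior arm. Their lower bound for greedy agents extends to pessimistic ones. They allow behavior to vary over time, which we do not, but their bounds do not order two given scores on a given instance. Theorem 1 does. Gore and Kalyanakrishnan [5] show that an index computed from an arm's own history, and frozen while the arm waits, cannot have polylogarithmic regret on all instances. We study which articles remain in the end.

Our tools are classical. The quantile coupling in Theorem 1 follows Lehmann's comparison of experiments [7]. Lemma 2 is a sign-change argument of the kind used in total positivity [6], and Lemma 4 is a variant of the ballot theorem [9].

## 3. MODEL

We use the model of [2] with initial feedback. The process has three steps.

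1. Each of $n$ articles receives $c\ge1$ initial votes.
2. In each round, the $k<n$ articles with the highest scores are displayed.
3. Each displayed article receives one vote, and scores are recomputed.

**The Articles** Article $i$ has a quality $q_i\in[0,1]$. An *instance* is a list of qualities. Section 4 fixes an instance, and Section 5 draws the qualities independently from a distribution $F$.

**User Voting** Each vote on article $i$ is independently an upvote with probability $q_i$. We draw these votes in advance, as an infinite *tape*. A *tally* $x=(u,d)$ counts upvotes and downvotes. Its size is $|x|=u+d$ and its ratio is $R(x)=u/|x|$. We write $x_i(t)$ for the tally of the first $t$ votes on tape $i$.

**The Curation Mechanism** A *score* is a real function $M$ of the tally which, among tallies of equal size, is strictly increasing in $u$. Each article has an independent uniform *label* $\xi_i\in(0,1)$. We consider two tie rules.

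1. *Seniority:* the article with more votes wins, and then the one with the larger label.
2. *Incumbency:* the article ranked higher in the previous round wins, and labels decide in the first round. This is the rule of [2].

Seniority applies unless we say otherwise. The *ratio rule* is the score $R$. With $R(0,0)=1/2$, it is one of the scores allowed in [2].

**Definition 1.** A score $M$ is *bonus-free* with *pivot* $\rho\in[0,1)$ if:

1. $R(x)\le\rho<R(y)$ implies $M(x)<M(y)$.
2. $\rho<R(x)\le R(y)$ and $|x|\le|y|$ imply $M(x)\le M(y)$, strictly if $R(x)<R(y)$.

Any strictly increasing function of $(R(x)-\rho)\,w(|x|)$, with $w$ positive and nondecreasing, is bonus-free. This covers the ratio rule, the difference rule $u-d$, the fraction rule $(u+1)/(u+d+2)$ and every Beta posterior mean. The Wilson lower confidence bound is bonus-free with pivot 0.

**Performance Metrics** The *final page* is the set of articles displayed in all but finitely many rounds. The *discovery efficiency* $D(M)$ is the probability that it contains the best article. The *curation quality* $Q(M)$ is its expected total quality divided by $k$.

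Let $N_s(M)$ be the expected number of articles of quality at least $s$ on the final page. Then $kQ(M)=\int_0^1N_s(M)\,ds$. On an instance with a unique best article, of quality $q^*$, we have $D(M)=N_{q^*}(M)$.

## 4. COMPARING MECHANISMS

We begin by describing the final page. Let $Z_i=\inf_{t\ge c}M(x_i(t))$. We say that $M$ *settles* on an instance if every such infimum is almost surely attained.

Under seniority, articles are sorted lexicographically by their *keys* $(M(x_i(t)),t,\xi_i)$. If $M$ settles, each article has a smallest key $K_i$ over $t\ge c$, which we call its *floor*. Floors are almost surely distinct.

**LEMMA 1.** *Under any tie rule, article $i$ is displayed only finitely often if at least $k$ other articles have $Z_j>Z_i$. It is on the final page if fewer than $k$ others have $Z_j\ge Z_i$. If $M$ settles, the final page under seniority consists of the $k$ articles with the largest floors.*

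PROOF. In the first case, tape $i$ contains a tally whose score is below $Z_j$ for $k$ other articles $j$. Article $i$ is never displayed at that tally.

In the second case, call an article *low* when its current score is below $Z_i$. Suppose that $i$ is off the page infinitely often. Then some $j$ with $Z_j<Z_i$ is displayed infinitely often, and hence is displayed in some round while it is low. In that round all $n-k$ undisplayed articles are low. They are still low in the next round, so the bottom $n-k$ articles are again low, and so on forever. Since $i$ is never low, it is displayed from then on, a contradiction.

The same arguments with keys in place of scores give the last claim. □

To compare floors under two scores, we study the chance that a tape stays above a boundary. A *gate* is a function $a$ from tallies to $[0,1]$ such that each row $a_t(u)=a(u,t-u)$ is nondecreasing in $u$ and has at most one entry outside $\{0,1\}$. Any two such rows of the same length are pointwise comparable. The *survival probability* of a gate is

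$$p_a(q)=E_q\prod_{t\ge1}a(x(t)).$$

The next lemma says that a gate which is lenient early and strict late has the steeper survival curve.

**LEMMA 2.** *Let $a,b$ be gates. Suppose there are no tallies with $|x|<|y|$, $a(x)<b(x)$ and $a(y)>b(y)$. Then there are no $q<q'$ with $p_a(q)>p_b(q)$ and $p_a(q')<p_b(q')$.*

PROOF. Since rows are comparable, there is a $t_0\in\{0,1,\dots,\infty\}$ with $a_t\ge b_t$ for $t\le t_0$ and $a_t\le b_t$ for $t>t_0$. Count weighted paths by $A_0(0)=1$ and

$$A_t(u)=a_t(u)\,\big(A_{t-1}(u-1)+A_{t-1}(u)\big),$$

with zeros outside $0\le u\le t$. Define $B_t$ from $b$ in the same way, and put $H_t=A_t-B_t$. Call a sequence *sorted* if no positive entry precedes a negative one. We show that every $H_t$ is sorted.

For $t\le t_0$ we have $H_t\ge0$. Let $t>t_0$ and suppose that $H_{t-1}$ is sorted, say nonpositive before index $m$ and nonnegative from $m$ on. Then $J(u)=H_{t-1}(u-1)+H_{t-1}(u)$ is nonpositive before $m$ and nonnegative after $m$, so it is sorted too.

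Since $a_t\le b_t$, we have $H_t\le b_tJ$. Hence $H_t(u)>0$ forces $J(u)>0$, and it also forces $a_t(u)>0$. For $u<v\le t$ we then have $a_t(v)=b_t(v)=1$, so $H_t(v)=J(v)\ge0$. Thus $H_t$ is sorted.

Now let $P_t(q)=\sum_uH_t(u)q^u(1-q)^{t-u}$, and choose $m$ for $H_t$ as above. On $(0,1)$,

$$\frac{P_t(q)}{q^m(1-q)^{t-m}}=\sum_uH_t(u)\Big(\frac q{1-q}\Big)^{u-m},$$

and every term on the right is nondecreasing in $q$. By continuity, no $q<q'$ in $[0,1]$ satisfy $P_t(q)>0>P_t(q')$. The lemma follows because $P_t\to p_a-p_b$ pointwise. □

**Definition 2.** $M'$ is *at least as optimistic as* $M$ if $|x|<|y|$ and $M(x)>M(y)$ imply $M'(x)>M'(y)$.

**THEOREM 1.** *Fix an instance and use seniority. Run $M$ with $c$ initial votes and $M'$ with $c'\ge c$. Suppose that both settle and that $M'$ is at least as optimistic as $M$. Then the two runs can be coupled so that, almost surely, their floors satisfy*

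$$q_i>q_j\ \text{ and }\ K_i>K_j\quad\Longrightarrow\quad K_i'>K_j'. \tag{1}$$

*Under this coupling, for every $k$ and $s$, the final page of $M'$ has at least as many articles of quality at least $s$ as that of $M$.*

PROOF. Let $\Phi_q(\kappa)$ be the probability that an article of quality $q$ has floor above $\kappa$ under $M$. Define $\Phi'_q$ likewise for $M'$.

*The coupling.* The variable $V_i=\Phi_{q_i}(K_i)$ is uniform on $[0,1]$. Indeed, its $m$th moment is the probability that the first of $m+1$ independent copies of $K_i$ is the smallest, which is $1/(m+1)$. The same holds for $V_i'=\Phi'_{q_i}(K_i')$. Independently for each article, draw one uniform variable and use it as both $V_i$ and $V_i'$. Then draw the article's tape and label in each run from their conditional law given this value.

*The gates.* Given a key $\kappa$, put $b(x)=1$ for $|x|<c$. For other tallies, let $b(x)$ be the probability over a uniform label $\xi$ that $(M(x),|x|,\xi)>\kappa$. The map $x\mapsto(M(x),|x|)$ is injective, so $b$ is a gate with at most one fractional entry in total. Hence $\Phi_q(\kappa)=p_b(q)$. In the same way, a key $\kappa'$ defines a gate $a$ from $M'$ and $c'$, with $\Phi'_q(\kappa')=p_a(q)$.

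Any such pair of gates satisfies the hypothesis of Lemma 2. To see this, suppose that $|x|<|y|$, $a(x)<b(x)$ and $a(y)>b(y)$. Since $a(x)<1$, both tallies have size at least $c'$. From $b(x)>0$ and $b(y)<1$ we get $(M(x),|x|)\ge(M(y),|y|)$. So $M(x)>M(y)$, and hence $M'(x)>M'(y)$. But $a(x)<1$ and $a(y)>0$ give $M'(x)\le M'(y)$.

*The comparison.* Suppose that $q_i>q_j$ and $K_i>K_j$, but $K_i'<K_j'$. Take $\kappa=K_j$ and $\kappa'=K_i'$. Then

$$p_a(q_j)=\Phi'_{q_j}(K_i')\ge V_j=p_b(q_j),\qquad p_b(q_i)=\Phi_{q_i}(K_j)\ge V_i=p_a(q_i).$$

Equality in either inequality has probability zero, because $V_j$ is uniform and independent of $K_i'$, and $V_i$ is uniform and independent of $K_j$. Strict inequality in both contradicts Lemma 2. This proves (1).

Finally, suppose that the page of $M'$ had fewer articles of quality at least $s$. Then some $i$ with $q_i\ge s$ would be on the page of $M$ only, and some $j$ with $q_j<s$ on the page of $M'$ only. By Lemma 1, this pair violates (1). □

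For example, consider the scores $R(x)+\gamma/\sqrt{|x|}$ on an instance with all qualities in $(0,1)$. Each article's score converges to its quality and, by the law of the iterated logarithm, dips below it. So these scores settle, and both metrics are nondecreasing in $\gamma$ over the whole real line. Taking $M'=M$ in the theorem also shows that extra initial votes never hurt a score that settles.

### 4.1 Bonus-Free Scores

Call a score *regular* if condition 2 of Definition 1 holds for all tallies, without the restriction $\rho<R(x)$. The ratio rule is regular, and it is at least as optimistic as every regular score.

Regular scores settle on every instance. Almost surely there is a $t_0\ge c$ with $R(x(t_0))\le R(x(t))$ for all large $t$. For $0<q<1$ this holds because the ratio converges to $q$ and falls below $q$ infinitely often, and for $q\in\{0,1\}$ the ratio is constant. So only finitely many scores on the tape lie below $M(x(t_0))$.

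The following lemma, proved in Appendix A, handles the tie rule of [2].

**LEMMA 3.** *For a regular score and an article with $q_i>0$, the probability of being on the final page under incumbency is at most $q_i^{-(c+1)}$ times the probability under seniority.*

**THEOREM 2.** *Fix an instance, $c\ge1$, and a bonus-free score $M$ with pivot $\rho$. Let $\eta$ be the probability that fewer than $k$ articles have $R(x_i(t))>\rho$ for all $t\ge c$. Then for every $s\in(0,1]$,*

$$N_s(M)\le N_s(R)+k\eta.$$

*If $M$ is run with incumbency, then $N_s(M)\le s^{-(c+1)}N_s(R)+k\eta$.*

PROOF. Define $\widehat M(x)=e^{M(x)}$ if $R(x)>\rho$, and $\widehat M(x)=R(x)-1$ otherwise. This score is regular, so $N_s(\widehat M)\le N_s(R)$ by Theorem 1. Under incumbency, Lemma 3 adds the factor $s^{-(c+1)}$.

Run $M$ and $\widehat M$ on the same tapes and labels. If $k$ articles stay above the pivot forever, neither score ever displays an article whose ratio is at most $\rho$. Both order the remaining tallies in the same way, so their pages agree in every round. The complementary event contributes at most $k\eta$. □

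## 5. THE LIMITS OF CURATION

By Theorem 2, it remains to analyze the ratio rule. In this section, $Z=\inf_{t\ge c}R(x(t))$.

**LEMMA 4.** *For $q\in(0,1]$ and $\theta\in[0,1)$,*

$$\frac{(q-\theta)^+}{1-\theta}\le P_q(Z>\theta)\le P_q(Z\ge\theta)\le q^{-(c+1)}\,\frac{(q-\theta)^+}{1-\theta}.$$

PROOF. Let $S_t$ be the number of upvotes among the first $t$ votes, minus $\theta t$. Put $I=\inf_{t\ge1}S_t$ and $m_T=\max_{0\le t\le T}S_t$. Reversing the first $T$ votes shows that

$$m_T-m_{T-1}=\Big(\min_{0\le t<T}(S_T-S_t)\Big)^+$$

has the law of $(\min_{1\le t\le T}S_t)^+$. Its expectation therefore tends to $E[I^+]$. The strong law gives $E[m_T]/T\to(q-\theta)^+$, so $E[I^+]=(q-\theta)^+$.

Since $I\le S_1\le1-\theta$, we get $(1-\theta)P(I>0)\ge(q-\theta)^+$. On this event every ratio exceeds $\theta$. As $Z$ is attained, the lower bound follows.

For the upper bound, *boost* a tape by replacing its first $c$ votes with $c+1$ upvotes. A boosted tape has the law of a tape conditioned on an event of probability $q^{c+1}$. If the original tape has $Z\ge\theta$, the boosted one has $I=1-\theta$. Hence $E[I^+]\ge(1-\theta)\,q^{c+1}P_q(Z\ge\theta)$. □

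**Additional Assumptions** From now on, $k$ is fixed and $n\to\infty$. The distribution $F$ is continuous, the top of its support is $\bar q$, and for some $C,\beta>0$,

$$1-F(\bar q-y)\sim Cy^\beta\qquad(y\downarrow0).$$

The uniform distribution has $\bar q=C=\beta=1$. A bonus-free score may depend on $n$ and $F$, but its pivot must be at most a fixed $\rho_0<\bar q$. By Lemma 4, each article independently stays above the pivot with probability at least $E(q-\rho_0)^+>0$. The average of $\eta$ in Theorem 2 is therefore exponentially small in $n$, uniformly in $c$ and $M$.

We first treat $\bar q=1$. Put

$$\epsilon=(Cn)^{-1/\beta},\qquad G_i=\frac{1-q_i}{\epsilon},\qquad W_i=\frac{1-Z_i}{\epsilon}.$$

The strong law gives $W_i\ge G_i$. The *limit process* consists of Poisson points $G$ on $(0,\infty)$ with intensity $\beta g^{\beta-1}dg$. Each point carries a mark $W=G/V$, where $V$ is an independent uniform variable on $(0,1)$.

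**LEMMA 5.** *Let $\bar q=1$ and $1\le c=o(n^{1/\beta})$. The pairs $(G_i,W_i)$ of the best article and of the $k+1$ articles with the smallest $W_i$ converge jointly in law to the corresponding points of the limit process. Under the ratio rule with any tie rule, with probability tending to 1, the final page consists of the $k$ articles with the smallest $W_i$.*

PROOF. Fix $L$. The values $G_i\le L$ converge to the Poisson points in $[0,L]$, since $nP(G_i\le g)\to g^\beta$. For these articles, $q_i^{c+1}\to1$ uniformly. Lemma 4 with $\theta=1-w\epsilon$ gives

$$P(W_i<w\mid G_i=g)\to(1-g/w)^+=P(g/V<w),$$

uniformly in $g\le L$. So the marked points with $G_i\le L$ converge.

Since $W_i\ge G_i$, the other articles are irrelevant once $k+1$ articles have $W_i<L$. The limiting probability of this tends to 1 as $L\to\infty$. The marks of the limit process are almost surely distinct, so Lemma 1 gives the last claim. □

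### 5.1 Discovery Efficiency

Define

$$\Delta_k(\beta)=1-\int_0^1\left(1-\frac{(\beta+1)v^\beta}{1+\beta v^{\beta+1}}\right)^kdv.$$

In particular, $\Delta_1(\beta)=\ln(1+\beta)/\beta$.

**THEOREM 3.** *Under the additional assumptions, let $\bar q=1$ and $1\le c=o(n^{1/\beta})$. With either tie rule, $D(R)\to\Delta_k(\beta)$, and every sequence of bonus-free scores $M_n$ has*

$$\limsup_{n\to\infty}D(M_n)\le\Delta_k(\beta).$$

PROOF. In the limit process, condition on the best point having $G=g$ and $V=v$. The number of other points with a smaller mark is Poisson with mean

$$\int_g^{g/v}\beta h^{\beta-1}\Big(1-\frac{hv}g\Big)dh=g^\beta A(v),\qquad A(v)=\frac{v^{-\beta}+\beta v}{\beta+1}-1.$$

For the best point, $G^\beta$ is a standard exponential variable independent of $V$. Given only $V=v$, the number of competitors is therefore geometric, and it is at least $k$ with probability $(A(v)/(1+A(v)))^k$. Integrating over $v$ and applying Lemma 5 gives $D(R)\to\Delta_k(\beta)$.

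For the upper bound, apply Theorem 2 to each instance with $s=q^*$, its largest quality. Averaging gives

$$D(M_n)\le D(R)+E\min\{1,(q^*)^{-(c+1)}-1\}+kE[\eta].$$

The middle term vanishes because $c(1-q^*)\to0$ in probability. □

For uniform qualities, $\Delta_1=\ln2$ and $\Delta_2=2\ln2+1-\pi/2\approx0.815$.

### 5.2 Curation Quality

Let $Q^*$ be the expected average quality of the $k$ best articles.

**THEOREM 4.** *Under the assumptions of Theorem 3, the ratio rule with seniority satisfies*

$$\frac{1-Q(R)}{1-Q^*}\to\lambda(\beta):=\frac{(\beta+1)^{1+1/\beta}}{\beta+2}.$$

*With either tie rule, every sequence of bonus-free scores has $\liminf\,(1-Q(M_n))/(1-Q^*)\ge\lambda(\beta)$.*

PROOF. The pairs $(G,W)$ of the limit process have intensity $\beta g^\beta w^{-2}\,dg\,dw$ on $0<g<w$. The expected number of marks below $w$ is $w^\beta/(\beta+1)$. So the marks are distributed as the points $G$ scaled by $(\beta+1)^{1/\beta}$. Given the marks, a point with mark $w$ has $E[G]=w(\beta+1)/(\beta+2)$.

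Let $\sigma$ be the expected sum of the $k$ smallest points $G$. The $k$ points with the smallest marks then have expected sum $\lambda(\beta)\sigma$.

To pass to expectations, note that for $w\le1/\epsilon$, Lemma 4 gives

$$P(W_i<w)\ge\tfrac12P(G_i\le w/2)\ge C_0w^\beta/n,$$

where $C_0>0$ depends only on $F$. By a Chernoff bound, the $k$th smallest $W_i$ is uniformly integrable. It dominates $G_i$ both for the articles on the final page and for the $k$ best articles. Lemma 5 now gives $k(1-Q^*)/\epsilon\to\sigma$ and $k(1-Q(R))/\epsilon\to\lambda(\beta)\sigma$.

For the lower bound, average $N_s$ over instances and write

$$\frac{k(1-Q(M_n))}{\epsilon}=\int_0^{1/\epsilon}\big(k-N_{1-g\epsilon}(M_n)\big)\,dg.$$

Let $\nu(g)$ be the expected number of points with $G\le g$ among the $k$ limit points with the smallest marks. For fixed $g$, Theorem 2 and Lemma 5 give $\limsup N_{1-g\epsilon}(M_n)\le\nu(g)$. By Fatou's lemma, the lower limit of the integral is at least $\int_0^\infty(k-\nu(g))\,dg=\lambda(\beta)\sigma$. □

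For uniform qualities, $\lambda=4/3$ and $1-Q^*\sim(k+1)/(2n)$. In particular, the arm on which the greedy bandit algorithm settles falls short of the best arm by $(1+o(1))/(3n)$ in expectation.

### 5.3 Qualities Bounded Away from One

The constants above arise because the best articles almost never receive a downvote. When every article has many detractors, discovery is harder.

**THEOREM 5.** *Under the additional assumptions, let $\bar q<1$ and fix $c\ge1$. With seniority, $D(R)=\Theta(n^{-1/(\beta+1)})$. With either tie rule, every sequence of bonus-free scores has $D(M_n)=O(n^{-1/(\beta+1)})$.*

PROOF. Put $\delta=n^{-1/(\beta+1)}$. We may ignore the exponentially unlikely event $q^*<\bar q/2$. Let $z$ be the $k$th largest $Z_j$ among the articles other than the best. Condition on the instance and on those articles' tapes. By Lemmas 1 and 4, the best article is on the final page with probability within constant factors of $(q^*-z)^+$.

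Integrating Lemma 4 against $F$ shows that a random article has $P(Z>\bar q-y)=\Theta(y^{\beta+1})$, uniformly for $0<y\le\bar q$. Since $z$ is at least the $(k+1)$st largest of all the $Z_j$, there is a $C_0>0$ with

$$E(q^*-z)^+\le\int_0^{\bar q}P\big(\mathrm{Bin}(n,C_0y^{\beta+1})\le k\big)\,dy=O(\delta).$$

Conversely, for a small constant $\alpha>0$, a union bound shows that all $Z_j$ are at most $\bar q-\alpha\delta$ with probability at least $1/2$. Also, $q^*\ge\bar q-\alpha\delta/2$ with probability tending to 1, since $n\delta^\beta\to\infty$. Hence $E(q^*-z)^+=\Omega(\delta)$.

The bound for $M_n$ follows from Theorem 2 with $s=q^*$. □

### 5.4 Discussion

The two scores highlighted in [2] remain far from these limits. Take uniform qualities and fixed $c$. Under the difference rule or the fraction rule, an article never falls below the score $M(c,0)$ if its first $c$ votes are upvotes and its later votes keep a ratio above $(c+1)/(c+2)$. By Lemma 4, a constant fraction of the articles do this, except with exponentially small probability. As Appendix A shows, the final page then consists of $k$ articles chosen by label alone from those that never fall below $M(c,0)$. So $D=O(k/n)$. With one initial vote and one slot, replacing $(u+1)/(u+d+2)$ by $u/(u+d)$ raises discovery from $O(1/n)$ to $\ln2+o(1)$.

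The restriction to bonus-free scores cannot be dropped, by the standard confidence-bound argument (see [1]). For $0<\alpha<1$, consider

$$M(x)=R(x)+\sqrt{\frac{\ln(2|x|^2/\alpha)}{2|x|}}.$$

By Hoeffding's inequality, the best article's score stays at least $q^*$ forever with probability at least $1-\alpha$. The scores on every other tape converge to a smaller value, so Lemma 1 gives $D(M)\ge1-\alpha$. In the setting of Theorem 3, $1-\Delta_k(\beta)$ is thus the exact cost of refusing an exploration bonus.

## 6. CONCLUSIONS AND FUTURE WORK

With initial feedback, scores are no longer interchangeable. Scores that settle can be compared by their optimism on every instance, and the raw ratio is asymptotically the best bonus-free score. For uniform qualities and one slot, it finds the best article with limiting probability $\ln2$, and it displeases $4/3$ times as many users as a perfect editor.

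Our results concern the final page. A more optimistic score may take longer to settle, and we have not determined which bonus-free score is best over a finite horizon. We also leave open the limiting discovery efficiency for uniform qualities when $c$ is proportional to $n$. Under seniority, Theorem 2 still identifies the ratio rule as asymptotically optimal there, so only its value remains to be computed.

## APPENDIX

## A. INCUMBENCY TIES

This appendix proves Lemma 3. Here $M$ is regular and $Z_j=\inf_{t\ge c}M(x_j(t))$.

PROOF. Put $z^*=M(c,0)$, so that $Z_j\le z^*$ for every $j$. Condition on the tapes of all articles other than $i$, and let $z$ be the $k$th largest of their values $Z_j$. It suffices to prove the inequality conditionally.

*Case $z=z^*$.* At least $k$ articles always score at least $z^*$, so an article scoring below $z^*$ is never displayed. Call an article *alive* if its score has not yet been below $z^*$. We claim that, under both tie rules, the page always consists of the $k$ alive articles with the largest labels.

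This holds in the first round, when every alive article has tally $(c,0)$. Suppose it has held so far. Then the undisplayed alive articles have never been displayed, have score exactly $z^*$, and are ordered by label. A displayed article that remains alive stays ahead of them: its score is at least $z^*$, it has more votes, and it was ranked higher. Vacancies are filled in label order, which proves the claim. The two tie rules therefore give the same final page. This case does not use regularity.

*Case $z<z^*$.* By Lemma 1, article $i$ is on the final page under incumbency only if $Z_i\ge z$. It is on the final page under seniority whenever $Z_i>z$.

Take a tape with $Z_i\ge z$ and boost it as in Lemma 4. The boosted score after $c$ votes is $z^*>z$. For $t\ge c$, the boosted tally after $t+1$ votes either has ratio 1 or has a strictly larger ratio than $x_i(t)$. By regularity, its score is at least $z^*$ in the first case and greater than $M(x_i(t))\ge z$ in the second. So all boosted scores exceed $z$. Since $M$ settles,

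$$P(Z_i>z)\ge q_i^{c+1}P(Z_i\ge z),$$

which proves the lemma. □
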